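# Recovering a Bernoulli matrix from the motion of its traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dyson's Brownian-motion model the traces $t_n=\operatorname{tr}M^n$ move autonomously. Joyner and Smilansky studied a discrete analogue, in which one randomly chosen entry of a symmetric $N\times N$ sign matrix with zero diagonal is flipped at each step. We show that for sufficiently large $N$ this walk behaves in the opposite way. For every initial matrix, the law of $t_3,\dots,t_{50}$ over the first $N^6$ steps determines the matrix up to conjugation by a signed permutation. If the initial matrix is uniformly random, then with probability $1-O(N^{-2})$ a single record of these traces determines the whole path of matrices, up to one such conjugation. As a consequence, any autonomous set of variables that includes $t_3$ must determine the matrix up to the same symmetry.

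## 1. Introduction

Dyson [1] realised the Gaussian ensembles as the equilibria of a diffusion on matrices. The diffusion is invariant under conjugation, so the eigenvalues obey a closed equation of their own. Joyner and Smilansky [2] rewrote this equation in terms of the traces $t_n$, whose increments satisfy

$$\mathbf E(\delta t_n\,\delta t_m)=\frac{2nm}{\beta}\,t_{n+m-2}\,\delta s. \tag{1.1}$$

In particular, two initial matrices with the same spectrum generate the same law for the motion of the traces.

The same paper, following [3], considers the ensemble $\mathfrak B_N$ of symmetric matrices with zero diagonal and off-diagonal entries $\pm1$. At each step one of the $d=N(N-1)/2$ independent entries is chosen uniformly and its sign is reversed. To lowest order in the change of the matrix, (1.1) becomes

$$\mathbf E(\delta t_n\,\delta t_m)=\frac{8nm}{d}\Big[t_{n+m-2}-\sum_p (B^{n-1})_{pp}(B^{m-1})_{pp}\Big]+\cdots. \tag{1.2}$$

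The sum over $p$ involves the eigenvectors. It is pointed out in [2] that such terms prevent the motion from being autonomous, and arguments are given for neglecting them when $N$ is large.

One could instead adjoin these terms to the list of variables, then adjoin whatever appears in their own increments, and so on. Where does this process stop? A closely related question is how much can be learned about the matrix by watching its traces move.

We show that for large $N$ the process stops only when the matrix is known up to conjugation by a signed permutation, even if one starts from $t_3$ alone (Corollary 1). The reason is that the law of the motion of 48 traces is a complete invariant of the initial matrix (Theorem 1). No matrix is excluded, however symmetric it is and however many cospectral mates it has. For the stationary walk, a single trajectory suffices with high probability (Theorem 2).

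We know of no earlier treatment of these questions for the sign-flip walk. For diffusions, Fukushima, Tanida and Yano [4] showed that the eigenvalues of a $2\times2$ Dyson matrix cease to be Markov when the off-diagonal variance is changed to another positive value. Mendes and Radeschi [5] studied algebras of polynomials closed under the Euclidean Laplacian and characterised the invariant rings of finite groups among them. Corollary 1 can be viewed as a discrete statement of that kind.

The elements of $\mathfrak B_N$ are the Seidel matrices of graphs, so our results also belong to the study of spectral characterisation [6,7]. There the general positive results concern almost all graphs. For example, Xiang [8] recently proved that almost every graph is determined by its spectrum together with that of its complement. The familiar refinements of the spectrum by eigenvector data are bounded by a fixed level of the Weisfeiler–Leman hierarchy [9], and so fail on some graphs [10]. Theorem 1 holds for all matrices of large order and uses a number of traces independent of $N$. It should also be distinguished from scenery reconstruction [11,12], where the function observed along the walk is unknown. Here the function is known and the position of the walker is sought.

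Section 2 fixes notation, states the results and gives an example. Section 3 treats the stationary walk, and Section 4 passes to arbitrary initial matrices. Section 5 applies this to autonomous variables, and Section 6 lists what remains open. An anti-concentration estimate is proved in the appendix.

## 2. Definitions and useful relations

Throughout, $N$ is sufficiently large. Implied constants do not depend on $N$ or on the matrices and edges involved.

An *edge* $e=pq$ is an unordered pair of distinct indices, which we call vertices. For a set $F$ of edges, $B\oplus F$ is the matrix obtained by flipping the entries in $F$, and $\deg_Fp$ is the number of edges of $F$ at $p$. Joining $B$ to each $B\oplus e$ makes $\mathfrak B_N$ a $d$-dimensional hypercube, with adjacency operator $A$. The *walk* $B(0),B(1),\dots$ is simple random walk on this hypercube. A *path* is any finite sequence of successive neighbours, with repetitions allowed.

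The group $G$ of signed permutation matrices has order $2^NN!$. It acts on $\mathfrak B_N$ by conjugation, preserving adjacency and all traces. We write $gB$ for the action and $[B]$ for the orbit, which is the switching class of $B$ up to relabelling.

Every function on $\mathfrak B_N$ is a unique linear combination of the monomials $B_H=\prod_{e\in H}B_e$, and $AB_H=(d-2|H|)B_H$. The projection $\Pi_k$ onto the monomials of degree $k$ is therefore a polynomial in $A$ of degree at most $d$. Changing the sign of row and column $p$ multiplies $B_H$ by $(-1)^{\deg_Hp}$. Hence a $G$-invariant function involves only sets $H$ in which all degrees are even.

The trace $t_3$ is six times the sum of $B_H$ over all triangles $H$. This gives

$$t_3(B\oplus e)-t_3(B)=-12\,\sigma_e(B),\qquad \sigma_{pq}(B)=\sum_x B_{pq}B_{qx}B_{xp}. \tag{2.1}$$

For $e\neq f$ it also gives

$$t_3(B)-t_3(B\oplus e)-t_3(B\oplus f)+t_3(B\oplus e\oplus f)=\begin{cases}24B_H&\text{if $e,f$ lie in a triangle $H$,}\\0&\text{if $e,f$ are disjoint.}\end{cases} \tag{2.2}$$

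For the application in Section 5 we allow slightly more general observables than traces. A family $\mathbf u=(u_3,\dots,u_{50})$ of $G$-invariant functions, defined for every large $N$, is *admissible* if $u_3=t_3$ and the following hold.

**(A1)** $u_k$ has degree $k$ and integer coefficients. All $k$-cycles have the same coefficient $\alpha_k>0$, which does not depend on $N$.

**(A2)** $u_k(B\oplus e)-u_k(B)=-2\alpha_kB_e(B^{k-1})_e+O(N^{k-3})$.

The traces $(t_3,\dots,t_{50})$ are admissible, with $\alpha_k=2k$. To see this, expand $t_k$ over closed walks of length $k$ in the complete graph. Only $O(N^{k-3})$ of the walks through a given edge repeat a vertex. The others traverse $k$-cycles, and each cycle is traversed in $2k$ ways. Similarly, only $O(N^{k-3})$ terms of $(B^{k-1})_e$ repeat a vertex. This proves (A1) and (A2).

Define the *signature* of an edge by

$$w(B,e)=\big(N^{1-k}(B^k)_e\big)_{k=2}^{49}\in\mathbb R^{48},$$

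and give $\mathbb R^{48}$ the maximum norm. By (A2),

$$\mathbf u(B\oplus e)-\mathbf u(B)=\mathbf u(B'\oplus f)-\mathbf u(B')\ \Longrightarrow\ w(B,e)=\pm w(B',f)+O(N^{-1}). \tag{2.3}$$

Among the terms of $(B^k)_{pq}$, at most $(\deg_Fp+\deg_Fq)N^{k-2}$ use $F$ in the first or last step, and $O(|F|N^{k-3})$ use it in another step. Therefore

$$w(B\oplus F,pq)=w(B,pq)+O\Big(\frac{\deg_Fp+\deg_Fq}{N}+\frac{|F|}{N^2}\Big). \tag{2.4}$$

The *word* of a path is the sequence of values that $\mathbf u$ takes along it. In the following theorems $\mathbf u$ is a fixed admissible family, for instance $(t_3,\dots,t_{50})$.

**Theorem 1.** *Let $N$ be sufficiently large and let $B,B'\in\mathfrak B_N$. The walks started at $B$ and at $B'$ give the same law to $\big(\mathbf u(B(s))\big)_{0\le s\le N^6}$ if and only if $[B]=[B']$.*

**Theorem 2.** *Let $B(0)$ be uniform on $\mathfrak B_N$ and let $4d^3\le T\le N^6$. With probability $1-O(N^{-2})$, every path with the same word as $B(0),\dots,B(T)$ has the form $gB(0),\dots,gB(T)$ for a single $g\in G$.*

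Call a map $\Theta$ on $\mathfrak B_N$ *autonomous* if the law of $\Theta(B(1))$, given $B(0)=B$, depends only on $\Theta(B)$. This is lumpability in the sense of [13]. The map $B\mapsto[B]$ is autonomous, and it is the coarsest possibility.

**Corollary 1.** *Let $N$ be sufficiently large. If $\Theta$ is autonomous and $t_3(B)$ is a function of $\Theta(B)$, then $[B]$ is a function of $\Theta(B)$.*

### 2.1. Example: two cospectral matrices with a common neighbour

The following example shows that Theorem 1 has to be a statement about laws.

The $4\times4$ rook's graph and the Shrikhande graph are non-isomorphic strongly regular graphs with parameters $(16,6,2,2)$ [14]. Let $N\geq192$, and let $W$ be the adjacency matrix of their disjoint union together with $N-32$ isolated vertices. Put $C=J-I-2W$, where $J$ is the all-ones matrix. Choose an edge $e$ of the first graph and an edge $f$ of the second.

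The matrix $(z+1+2W)^{-1}$ has the same $2\times2$ block on $e$ as on $f$, by strong regularity. Its row sums are constant on the 32 non-isolated vertices. By the rank-one update formula, $(z-C)^{-1}$ also has equal blocks on $e$ and $f$. Hence $C\oplus e$ and $C\oplus f$ have the same characteristic polynomial.

These matrices lie in different orbits. Their graphs have 95 edges each, whereas a nontrivial switching changes at least $N-1$ entries, so an equivalence would have to be a graph isomorphism. There is none, because the 6-regular components of the two graphs differ.

Each of the two walks moves to $C$ at its first step with probability $1/d$. Thus even an infinite record of the entire spectrum cannot identify the initial orbit almost surely for both starting points.

## 3. The stationary walk

Call $B$ *generic* if $\mathbf u$ is injective on the ball of radius 2 about $B$. This property is $G$-invariant.

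**Proposition 1.** *Suppose that the entries $B_e$ are independent and that $1/3\le\mathbf P(B_e=1)\le2/3$ for all $e$. Then $B$ is generic with probability $1-O(N^{-8})$.*

The proof is given in the appendix. Note that the neighbours of a generic matrix have distinct values of $\mathbf u$, so a step away from it can be read off from the word.

### 3.1. Two steps from a generic matrix

**Lemma 1.** *Let $Y$ be generic. If the word of every two-step path from $Y$ is also the word of a two-step path from $X$, then $[X]=[Y]$.*

*Proof.* Every value taken by $\mathbf u$ on the ball of radius 2 about $Y$ is also taken on the ball of radius 2 about $X$. The balls have equal size, so $X$ is generic. Moreover $\mathbf u(X)=\mathbf u(Y)$, and there is a permutation $\pi$ of the edges with $\mathbf u(X\oplus\pi e)=\mathbf u(Y\oplus e)$.

Let $e\ne f$, and consider the point of the ball about $X$ at which $\mathbf u$ equals $\mathbf u(Y\oplus e\oplus f)$. It is adjacent to both $X\oplus\pi e$ and $X\oplus\pi f$, and it is not $X$. It is therefore $X\oplus\pi e\oplus\pi f$.

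Since $u_3=t_3$, the difference (2.2) for $(Y,e,f)$ equals that for $(X,\pi e,\pi f)$. So $e$ and $f$ meet if and only if $\pi e$ and $\pi f$ meet. For $N\geq5$ the stars are the only families of $N-1$ pairwise meeting edges. Hence $\pi$ is induced by a permutation of the vertices, as in Whitney's theorem [15].

After relabelling, (2.2) gives $X_H=Y_H$ for every triangle $H$. Conjugate both matrices by diagonal sign matrices to make the off-diagonal entries of their first rows positive. The triangles through the first vertex then show that they are equal. ∎

### 3.2. Competing paths

Define a graph $\mathcal H$ whose vertices are the pairs $(X,Y)$ with

$$X\text{ generic},\qquad \mathbf u(X)=\mathbf u(Y),\qquad [X]\ne[Y].$$

Join $(X,Y)$ to $(X',Y')$ when $X'$ is a neighbour of $X$ and $Y'$ is a neighbour of $Y$. This is a fibre product of the kind used in symbolic dynamics [16]. Because $X$ is generic, a step from $(X,Y)$ is determined by its second coordinate $Y'$.

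Let $K$ be the adjacency matrix of $\mathcal H$ and $\rho$ its spectral radius, with $\rho=0$ if $\mathcal H$ is empty.

**Lemma 2.** $\rho\le d-\dfrac1{4d}$.

*Proof.* Suppose not. Let $\psi\geq0$ be a unit eigenvector of $K$ with eigenvalue $\rho$, and put

$$\phi(Y)=\Big(\sum_X\psi(X,Y)^2\Big)^{1/2}.$$

For neighbours $Y,Y'$, the edges of $\mathcal H$ between pairs $(\cdot,Y)$ and pairs $(\cdot,Y')$ form a partial matching. The Cauchy–Schwarz inequality therefore gives

$$\rho=\langle\psi,K\psi\rangle\le\langle\phi,A\phi\rangle\le d-2\|\phi_\perp\|^2,$$

where $\phi_\perp$ is the component of $\phi$ orthogonal to the constants. Hence $\|\phi_\perp\|^2<1/(8d)$.

By Proposition 1 the non-generic matrices have density $O(N^{-8})$. The restriction of $\phi$ to them thus has norm at most $O(N^{-4})+(8d)^{-1/2}$. In particular, at least half of the mass of $\psi^2$ lies on pairs with $Y$ generic.

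At most $d^2$ walks of length two leave any vertex $(X,Y)$ of $\mathcal H$. When $Y$ is generic there are at most $d^2-1$, since otherwise Lemma 1 would give $[X]=[Y]$. Using $2\psi(v)\psi(v')\le\psi(v)^2+\psi(v')^2$, we obtain

$$\rho^2=\langle\psi,K^2\psi\rangle\le\sum_v\psi(v)^2\sum_{v'}(K^2)_{vv'}\le d^2-\tfrac12<\Big(d-\frac1{4d}\Big)^2,$$

a contradiction. ∎

*Proof of Theorem 2.* By Proposition 1, all of $B(0),\dots,B(T)$ are generic with probability $1-O(N^{-2})$. Suppose that this happens, and let $Y(0),\dots,Y(T)$ be a path with the same word.

If $Y(s)=gB(s)$ for one value of $s$, genericity propagates this identity forwards and backwards to all $s$. Otherwise the pairs $(B(s),Y(s))$ form a walk in $\mathcal H$.

There are at most $4^d\rho^T$ walks of length $T$ in $\mathcal H$, and each path of the stationary walk has probability $2^{-d}d^{-T}$. By Lemma 2 the second alternative has probability at most

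$$2^d\Big(1-\frac1{4d^2}\Big)^T\le(2/\mathrm e)^d.\qquad∎$$

## 4. Arbitrary initial matrices

Call $C$ *recognisable in $m$ steps* if there is a path of at most $m$ steps, ending at $C$, such that every path with the same word ends in $[C]$. Such a word plays the role of a synchronising word [16].

If $C$ is generic and recognisable in $m$ steps, then each neighbour of $C$ is recognisable in $m+1$ steps. Indeed, append the step to that neighbour. After applying an element of $G$, any competing path is at $C$ before its last step, and that step is then forced.

Theorem 2 shows that most matrices are recognisable. To deal with exceptional initial matrices we shall need more, namely an entire ball of recognisable matrices whose radius exceeds $\log_2(2|G|)$. We first construct its centre.

### 4.1. A reference matrix

**Proposition 2.** *There is a matrix $R\in\mathfrak B_N$, recognisable in $4d^3+d$ steps, such that for all distinct edges $e,f$ and both signs*

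$$\|w(R,e)\pm w(R,f)\|\ge N^{-1/10}. \tag{4.1}$$

*Proof.* Fix distinct positive numbers $\gamma_1,\dots,\gamma_{48}$ with sum at most $1/3$. Let $\xi_{ip}$, for $1\le i\le48$ and $1\le p\le N$, be independent and uniform on $[-1,-\frac12]\cup[\frac12,1]$. Given these variables, choose the entries of $R$ independently, with

$$\mathbf E(R_{pq}\mid\xi)=\sum_i\gamma_i\xi_{ip}\xi_{iq}.$$

We show that $R$ has both properties with probability tending to one.

*Separation of signatures.* Put $\theta_i=\gamma_i\,\mathbf E\xi_{11}^2$. Given the variables $\xi_{\cdot p}$ and $\xi_{\cdot q}$, each sum below has independent bounded terms for $x\notin\{p,q\}$. Hoeffding's inequality and a union bound show that, with probability tending to one, for all $i$ and all $p\ne q$,

$$\frac1N\sum_xR_{qx}\xi_{ix}=\theta_i\xi_{iq}+O(N^{-1/3}),\qquad \frac1N\sum_xR_{px}R_{xq}=\sum_i\gamma_i\theta_i\xi_{ip}\xi_{iq}+O(N^{-1/3}).$$

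Now use $(R^{k+1})_{pq}=\sum_x(R^k)_{px}R_{xq}$, in which the term $x=p$ contributes only $O(N^{k-1})$. Induction on $k$ gives

$$N^{1-k}(R^k)_{pq}=\sum_i\gamma_i\theta_i^{k-1}\xi_{ip}\xi_{iq}+O(N^{-1/3}),\qquad 2\le k\le49 .$$

In other words,

$$w(R,e)=Vz_e+O(N^{-1/3}),\qquad z_{pq}=(\xi_{ip}\xi_{iq})_{i=1}^{48},$$

where $V=(\gamma_i\theta_i^{k-1})$ is a fixed invertible matrix of Vandermonde type.

Given $e\ne f$, choose a vertex $p$ of $e$ that is not in $f$, and condition on all the variables $\xi$ except $\xi_{\cdot p}$. Then $z_f$ is fixed, while the 48 coordinates of $z_e$ are independent with densities at most 2. Therefore

$$\mathbf P\big(\|Vz_e\pm Vz_f\|\le2N^{-1/10}\big)=O(N^{-4.8}).$$

A union bound over fewer than $N^4$ pairs of edges proves (4.1).

*Recognisability.* Let $X$ be the position at time $4d^3$ of a stationary walk independent of $\xi$ and $R$. It is uniformly distributed, and by Theorem 2 it is recognisable in $4d^3$ steps with probability tending to one.

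Replace the entries of $X$ by those of $R$, one at a time and in a fixed order. Conditionally on $\xi$, each of the $d+1$ matrices so obtained satisfies the hypothesis of Proposition 1. With probability $1-O(N^{-6})$ they are all generic. Consecutive matrices are equal or adjacent, so $R$ is recognisable in $4d^3+d$ steps. ∎

### 4.2. The neighbourhood of the reference matrix

Fix such a matrix $R$ and put $r=\lfloor N^{21/20}\rfloor$. The ball of radius $r$ about $R$ contains non-generic matrices, since whole rows can be overwritten. Nevertheless, most signatures remain distinct, and this turns out to be enough.

**Proposition 3.** *If $|F|\le r$, then $R\oplus F$ is recognisable in $4d^3+d+(2d+1)|F|$ steps.*

*Proof.* We use induction on $|F|$, starting from Proposition 2. Let $F\neq\emptyset$ and $C=R\oplus F$.

*Step 1: most edges can be identified.* Call a vertex $p$ *heavy* if $\deg_Fp>N^{17/20}$, and *light* otherwise. The number $h$ of heavy vertices is at most $2N^{1/5}$. Call an edge light if both its ends are light.

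By (2.4), a light edge has $w(C,e)=w(R,e)+O(N^{-3/20})$. So (4.1) gives

$$\|w(C,e)\pm w(C,f)\|\ge\tfrac12N^{-1/10}\qquad\text{for distinct light edges }e,f. \tag{4.2}$$

Call an edge $a$ a *probe* if $\|w(C,a)\pm w(C,f)\|\ge N^{-1/2}$ for all edges $f\ne a$ and both signs. At most $hN$ edges are not light. By (4.2), each of them prevents at most one light edge from being a probe. Hence at most $2hN$ edges are not probes.

Relations (2.3) and (2.4) give the following property.

**(P)** Let $a$ be a probe and let $C',C''$ be within distance 3 of $C$. If $\mathbf u(C'\oplus a)-\mathbf u(C')=\mathbf u(C''\oplus f)-\mathbf u(C'')$, then $f=a$.

*Step 2: a path that recognises $C$.* Let $e\in F$ be an edge, to be chosen below. Follow a path that recognises $C\oplus e$, which exists by induction. Next flip $e$, arriving at $C$. Finally, for each probe $a$ in turn, flip $a$ and flip it back. This adds at most $2d+1$ steps.

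Consider any path with the same word. After applying an element of $G$, it is at $C\oplus e$ at the end of the first stage. It then flips some edge $f$ and arrives at $C'=C\oplus e\oplus f$. By (P) it must afterwards flip exactly the same probes as the original path, so it ends at $C'$. Comparing the increments of $t_3$ by means of (2.1), we obtain

$$\sigma_a(C')=\sigma_a(C)\qquad\text{for every probe }a. \tag{4.3}$$

It remains to choose $e$ so that $f=e$ is forced. If $h=0$, every edge is a probe, and by (P) any $e\in F$ will do.

*Step 3: the choice of $e$ when $h\geq1$.* Fix a heavy vertex $v$. Call a vertex $y\ne v$ a *twin* of $v$ if there is a sign $\eta$ such that $C_{py}=\eta C_{pv}$ for all but at most $2N^{1/2}$ vertices $p$. The sign is then unique, and we call the vertices where equality fails *exceptional* for $y$.

There is at most one light twin. For if $y,y'$ were two, their rows in $C$ would agree, up to a common sign, outside $4N^{1/2}$ positions. For any third light vertex $p$ we would then have $w(C,yp)=\pm w(C,y'p)+O(N^{-1/2})$, contrary to (4.2). So $v$ has at most $h+1$ twins.

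At most $2(h+1)N^{1/2}$ vertices are exceptional for some twin. At most $4hN^{1/2}$ vertices lie on more than $N^{1/2}$ edges that are not probes. Together these are $O(N^{7/10})$ vertices, whereas $\deg_Fv>N^{17/20}$. We can therefore choose $e=vq\in F$ with $q$ in neither set.

*Step 4: $f=e$.* Suppose first that $f$ does not contain $q$. Choose a probe $pq$ with $p$ outside $e\cup f$. In passing from $C$ to $C'$, exactly one term of the sum $\sigma_{pq}$ in (2.1) changes sign, namely the term $x=v$. This contradicts (4.3).

Suppose next that $f=yq$ with $y\ne v$. For each probe $pq$ with $p\notin\{v,y\}$, exactly the terms $x=v$ and $x=y$ change sign. By (4.3) they must cancel, so

$$C_{py}=\eta C_{pv},\qquad\text{where }\eta=-C_{qv}C_{qy}.$$

This holds for all but at most $N^{1/2}+3$ vertices $p$, so $y$ is a twin with sign $\eta$. But $C_{qy}=-\eta C_{qv}$, so $q$ is exceptional for $y$. This contradicts the choice of $q$.

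Hence $f=e$ and $C'=C$. ∎

### 4.3. Proof of Theorem 1

If $[B]=[B']$, the two laws agree by symmetry. For the converse, suppose that they agree.

Let $C$ be within distance $r$ of $R$, and take the word recognising $C$ from Proposition 3. Let $\chi(X)$ be the probability that the walk from $X$ begins by producing this word in reverse order. The function $\chi$ is $G$-invariant, is positive at $C$, and vanishes outside $[C]$. Thus $\chi=\chi(C)\mathbf 1_{[C]}$.

By the Markov property, the reversed word appears starting at time $j$ with probability $\chi(C)\,\mathbf P(B(j)\in[C])$. For $j\le d$ this event depends only on the first $4d^3+2d+(2d+1)r\le N^6$ steps. Consequently, with subscripts indicating the starting point,

$$\mathbf P_B\big(B(j)\in[C]\big)=\mathbf P_{B'}\big(B(j)\in[C]\big),\qquad 0\le j\le d. \tag{4.4}$$

The rest of the argument is a form of the counting method of Lovász [17] and Müller [18] for edge reconstruction. Put

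$$\nu=\sum_{g\in G}\big(\mathbf 1_{\{gB\}}-\mathbf 1_{\{gB'\}}\big).$$

The value $(A^j\nu)(C)$ is $d^j\,|\mathrm{Stab}_G(C)|$ times the difference of the two sides of (4.4), so it vanishes for $0\le j\le d$. Each $\Pi_k$ is a polynomial in $A$ of degree at most $d$. Hence every $\Pi_k\nu$ vanishes on the ball of radius $r$ about $R$.

A multilinear polynomial of degree at most $r$ that vanishes on such a ball is zero. To see this, write it in $0/1$ variables centred at $R$ and evaluate it on the indicator vector of a minimal monomial. We conclude that

$$\Pi_k\nu=0\qquad\text{for all }k\le r. \tag{4.5}$$

Now suppose that $[B]\ne[B']$. Then $\nu\neq0$, and its support has at most $2|G|$ points. Choose a coordinate that is not constant on the support, fix it at its less frequent value, and repeat with the points that remain. After at most $\log_2(2|G|)\le r$ steps we have a subcube containing exactly one point of the support. Its indicator function has degree at most $r$ and is not orthogonal to $\nu$. This contradicts (4.5). ∎

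## 5. Application to autonomous variables

We now prove Corollary 1. Let $\mathcal S$ be the algebra of real functions of $\Theta$. Autonomy means that $A\mathcal S\subseteq\mathcal S$, and so $\Pi_k\mathcal S\subseteq\mathcal S$ for every $k$. Since $t_3\in\mathcal S$, the $G$-invariant functions

$$u_3=t_3,\qquad u_{k+1}=\Pi_{k+1}(t_3\,u_k)\quad(3\le k\le49) \tag{5.1}$$

all belong to $\mathcal S$. They do not depend on $\Theta$. We check that they form an admissible family.

The monomials of $u_{k+1}$ arise by multiplying a monomial $B_H$ of $u_k$ by a triangle that shares exactly one edge with $H$. The effect is to replace an edge $pq$ of $H$ by two new edges $px,xq$. By induction, every monomial of $u_k$ is a connected graph with $k$ edges and even degrees.

The coefficients are non-negative integers bounded independently of $N$, because a given graph with $k+1$ edges arises in at most $\binom{k+1}2$ ways. A $(k+1)$-cycle arises in exactly $k+1$ ways, each time from a $k$-cycle. So (A1) holds, with $\alpha_3=6$ and $\alpha_{k+1}=6(k+1)\alpha_k$.

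A connected graph with $k$ edges and even degrees is either a cycle or has at most $k-1$ vertices. Only $O(N^{k-3})$ graphs of the second kind contain a given edge. Thus (A2) follows exactly as it did for the traces.

Finally, suppose that $\Theta(B)=\Theta(B')$. By autonomy, $\Theta(B(s))$ is a Markov chain with the same law from either starting point. The same law is therefore obtained for $\mathbf u(B(s))$, and Theorem 1 gives $[B]=[B']$. ∎

In particular, an exact closed description of the motion of the traces needs at least $2^d/(2^NN!)$ states. Combined with Section 2.1, the corollary also shows that the spectrum itself is not autonomous for any sufficiently large $N$.

## 6. Discussion

In Dyson's model the law of the motion of the traces depends on the initial matrix only through its spectrum. For the sign-flip walk with $N$ large, it retains everything except a signed permutation. This does not conflict with the approximate Fokker–Planck descriptions in [2,3], since our arguments use the exact integer values of the traces. It does show that those descriptions cannot be made exact by adding variables, unless the new variables specify the whole orbit.

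We have not tried to optimise the number of traces, and the value of $N$ beyond which the proofs apply is very large. The proofs also give no efficient reconstruction algorithm.

Three questions remain open.

1. Does Theorem 1 hold for every $N$, and does it hold when only $t_3$ is observed? Corollary 1 does not settle the latter, because the functions (5.1) use products that are not available from the law of a single trajectory.
2. What is the shortest observation time in Theorem 2? A word of $T$ steps takes at most $N^{O(T+1)}$ values, so at least of order $N^2/\log N$ steps are needed, while we use of order $N^6$.
3. Is there an analogue for walks on regular graphs, which motivated the trace formalism in [2]? Our argument relies on the product structure of the hypercube, which is absent there.

## Appendix. Proof of Proposition 1

There are at most $N^8$ pairs of points in a ball of radius 2, and flipping a fixed set of entries preserves the hypothesis on $B$. It is therefore enough to prove, for each fixed set $F$ with $1\le|F|\le4$, that

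$$\mathbf P\big(\mathbf u(B\oplus F)=\mathbf u(B)\big)=O(N^{-16}). \tag{A.1}$$

We show that the differences $\delta_k=u_k(B\oplus F)-u_k(B)$ are jointly equidistributed modulo a prime. The method is that of Babai, Nisan and Szegedy [19] for the generalised inner product.

Choose a prime $\ell\in[N^{1/3},2N^{1/3}]$ and put $\omega=\mathrm e^{2\pi\mathrm i/\ell}$. Fourier inversion gives

$$\mathbf P(\delta_3=\dots=\delta_{50}=0)\le\ell^{-48}+\max_{0\ne b\in\mathbb F_\ell^{48}}\big|\mathbf E\,\omega^{Q_b}\big|,\qquad Q_b=\sum_{l=3}^{50}b_l\delta_l. \tag{A.2}$$

Fix $b\neq0$, let $k$ be the largest index with $b_k\ne0$, and fix an edge $pq\in F$. In the complete graph choose $n=\lfloor(N-8)/48\rfloor$ simple paths of length $k-1$ from $p$ to $q$. Choose them so that their interiors are disjoint from one another and from the vertices of $F$. Let $x_{ij}$ be the entry of $B$ on the $j$th edge of the $i$th path, and condition on all the other entries.

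Every monomial $B_H$ of $\delta_l$ has at most $l$ edges, at least one of which lies in $F$. For $l\le k$ it therefore contains at most $k-1$ of the variables $x_{ij}$. If it contains exactly $k-1$, then $l=k$ and $H$ consists of these edges and one edge of $F$. All degrees in $H$ are even, so $H$ contains the whole of any chosen path that it meets. Hence $H$ is one of the chosen paths closed by $pq$.

By (A1) it follows that

$$Q_b=\kappa\sum_{i=1}^n\prod_{j=1}^{k-1}x_{ij}+Q',\qquad \kappa=-2\alpha_kb_kB_{pq},$$

where $Q'$ has degree at most $k-2$ in the $x_{ij}$. For large $N$ we have $\kappa\not\equiv0\pmod\ell$.

Divide the variables into the $k-1$ independent groups $(x_{ij})_{i\le n}$, indexed by $j$. Let $x'$ be an independent copy of $x$, and let $\Delta_j$ denote the difference between evaluating with the $j$th group taken from $x$ and from $x'$. Applying the Cauchy–Schwarz inequality once for each group gives

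$$\big|\mathbf E\,\omega^{Q_b}\big|^{2^{k-1}}\le\mathbf E\,\omega^{\Delta_1\cdots\Delta_{k-1}Q_b}.$$

Each monomial of $Q'$ omits some group and is annihilated by the differences. The right-hand side therefore equals

$$\prod_{i=1}^n\mathbf E\,\omega^{\kappa\prod_j(x_{ij}-x'_{ij})}.$$

The random variable $\prod_j(x_{ij}-x'_{ij})$ is symmetric and takes the values $0$ and $\pm2^{k-1}$. It is non-zero with a probability $\pi_i\in[(4/9)^{k-1},1/4]$. The $i$th factor is thus

$$1-\pi_i\Big(1-\cos\frac{2\pi\,2^{k-1}\kappa}{\ell}\Big)\in\big[0,\;1-c\,\ell^{-2}\big]$$

for an absolute constant $c>0$. Since $n\ell^{-2}$ is of order $N^{1/3}$, we obtain $|\mathbf E\,\omega^{Q_b}|\le\exp(-c'N^{1/3})$, uniformly in $b$ and in the conditioning. Inserting this and $\ell^{-48}\le N^{-16}$ into (A.2) proves (A.1). ∎
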